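\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\dist}{dist}

\title{Large deviations in generalised Jackson networks: with six extra stations, optimal trajectories approximate any curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study the possible shapes of optimal trajectories for the quasipotential of a generalised Jackson network. Given a continuous curve in $\R_+^m$ that starts at the origin and given $\epsilon>0$, we construct a subcritical network of $m+6$ stations and an open set of destinations. On every optimal trajectory to these destinations, $m$ queues follow the curve to within $\epsilon$ and the other six stay below $\epsilon$. The routing matrix depends only on $m$. The interarrival and service time distributions are finite mixtures of exponentials, which depend on the curve and on $\epsilon$. Five stations suffice to force any prescribed number of oscillations, so the number of segments of an optimal trajectory cannot be bounded in terms of the number of stations. Momenta are conserved in all these examples.
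\end{abstract}

\section{Introduction}

When the queues in a stable network become long, they are most likely to do so along a trajectory that minimises an action functional. For a generalised Jackson network (GJN), the functional was identified by Puhalskii \cite{Puh07}. Its minimum over the trajectories from the origin to $x$ is the quasipotential $V(x)$, which governs large deviations of the stationary queue lengths, see Puhalskii \cite{Puh19a,Puh25}. The Lagrangian is convex in the velocity and depends on the state only through the set of empty stations. One therefore expects optimal trajectories to be simple. In a Jackson network they are simple, being time reversed fluid trajectories of a dual network, see Puhalskii \cite{Puh19}.

In \cite{Puh26}, Puhalskii computes the Hamiltonian of a GJN, analyses networks of two and three stations, and proposes a process for finding optimal trajectories in networks of $K$ stations. He makes three conjectures: an optimal trajectory has at most $K$ straight line segments; its set of empty stations does not increase before the destination is reached; and the momenta that correspond to positive coordinates are conserved.

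This paper shows how little can be said about the shape of an optimal trajectory in a general GJN. Every continuous curve that starts at the origin and lies in the face $\{0\}^6\times\R_+^{K-6}$ is a uniform limit of optimal trajectories of $K$--station networks with one and the same routing matrix. Thus the most likely route to a given state may make one of seven queues follow an arbitrary graph, or three of nine queues trace an arbitrary knotted arc, with any accuracy. With five stations, a queue can be forced to oscillate any prescribed number of times. Hence the first two conjectures fail, and the first cannot be repaired by replacing $K$ with any function of $K$ and the routing matrix. The third conjecture holds under a mild condition on the interarrival times, which our examples meet.

The closest earlier examples that we know of concern reflected Brownian motion. In the quadrant, optimal paths have at most two segments, see Avram, Dai and Hasenbein \cite{ADH}. In the octant, Dupuis and Ramanan \cite{DR} found an optimal path of five segments. Liang and Hasenbein \cite{LH} found an optimal spiral of infinitely many segments, but their reflection vectors point outward, so the reflection matrix is not that of a GJN. Majewski \cite{Maj} gave an algorithm that searches among paths with a prescribed number of segments. As for queues, Ganesh and O'Connell \cite{GO} showed that straight lines need not be optimal for the output of a FIFO queue, and Foley and McDonald \cite{FM} studied spirals in a polling system. We are not aware of a published construction in which an arbitrary shape is prescribed with a fixed number of stations. The statement is modelled on Kempe's theorem on drawing curves by linkages \cite{Kempe}.

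The construction is as follows. Five stations form a clock. Two of them feed each other, and the destination asks for almost the largest content that this loop can be given. That content can be accumulated only by filling the two stations in turn many times. A customer who enters the loop $n$ turns before the end contributes to the final content with a weight proportional to $2^{-n}$. The other stations send part of their output to the loop, so their output has a price that doubles at every turn. The response of a renewal process to a rising price can be made to approximate any nondecreasing step function, and differences of such responses produce arbitrary velocities.

Section \ref{sec:main} recalls the variational problem and states the results. Section \ref{sec:limit} introduces a limit problem that is easier to analyse. The clock is built in Section \ref{sec:five} and is used to draw curves in Section \ref{sec:curve}. Section \ref{sec:momenta} deals with momenta. The appendices justify the passage to the limit and prove a probabilistic corollary.

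\section{The quasipotential and main results}
\label{sec:main}

We use the model and notation of \cite{Puh26}. There are $K$ single server stations. Station $k$ has a renewal process of exogenous arrivals with generic interarrival time $\xi_k$ and i.i.d.\ service times distributed as $\eta_k$. A customer who leaves station $k$ goes to station $l$ with probability $p_{kl}$ and exits with probability $p_{k0}=1-\sum_{l=1}^Kp_{kl}$. Arrivals, services and routing decisions are independent, and $P=(p_{kl})_{k,l=1}^K$ has spectral radius less than one. Let $\lambda_k=1/\E\xi_k$ and $\mu_k=1/\E\eta_k$. The network is subcritical if
\begin{equation}\label{eq:sub}
\mu>(I-P^T)^{-1}\lambda
\end{equation}
entrywise. We call the network \emph{hyperexponential} if the distribution of each $\xi_k$ and each $\eta_k$ is a finite mixture of exponential distributions. A subcritical hyperexponential network meets all the hypotheses of \cite{Puh26}.

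Let
\[
\psi_k^A(a_k)=\sup_\vartheta\bigl(\vartheta-a_k\ln\E e^{\vartheta\xi_k}\bigr),\qquad
\psi_k^S(d_k)=\sup_\vartheta\bigl(\vartheta-d_k\ln\E e^{\vartheta\eta_k}\bigr),
\]
the suprema being over those $\vartheta$ for which the expectations are finite. For a substochastic matrix $r$ with rows $r_k$, let $\psi_k^R(r_k)=\sum_{l=0}^Kr_{kl}\ln(r_{kl}/p_{kl})$, where $r_{k0}=1-\sum_{l=1}^Kr_{kl}$. For $J\subset\{1,\ldots,K\}$ and $a,d\in\R_+^K$, put
\[
\psi_J(a,d,r)=\sum_{k=1}^K\bigl(\psi_k^A(a_k)+d_k\psi_k^R(r_k)\bigr)
+\sum_{k\notin J}\psi_k^S(d_k)+\sum_{k\in J}\psi_k^S(d_k)1_{\{d_k>\mu_k\}}
\]
and
\begin{equation}\label{eq:L}
L_J(y)=\inf\{\psi_J(a,d,r):\ y=a+(r^T-I)d\}.
\end{equation}
The infimum is attained and $L_J$ is convex, see \cite{Puh07,Puh26}. It is finite on $\R^K$, as one sees by taking $r=P$ and letting $d$ be a large multiple of $(I-P^T)^{-1}\mathbf 1$, where $\mathbf 1=(1,\ldots,1)^T$. Also, $L_{J'}\le L_J$ if $J'\supset J$. The facet $F_J$ consists of those $x\in\R_+^K$ whose set of zero coordinates is $J$, and $L(x,y)=L_J(y)$ for $x\in F_J$.

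A \emph{trajectory to $x$} is an absolutely continuous function $q:[0,T]\to\R_+^K$, with arbitrary $T$, such that $q(0)=0$ and $q(T)=x$. Its cost is
\[
I(q)=\int_0^TL(q(t),\dot q(t))\,dt.
\]
The quasipotential $V(x)$ is the infimum of these costs. The trajectory is \emph{optimal} if $I(q)=V(x)$. In a subcritical network optimal trajectories exist, see \cite{Puh19a} and \cite[Section 2]{Puh26}.

Waiting at the origin costs nothing, so we align trajectories at their terminal times. Functions that start at the origin are taken to be zero at negative times. For such functions $q$ on $[0,T]$ and $q'$ on $[0,T']$, we let
\[
\dist(q,q')=\sup_{s\ge0}\abs{q(T-s)-q'(T'-s)},
\]
where $\abs{\cdot}$ is the maximum norm.

\begin{theorem}\label{the:curve}
Let $m\ge1$ and $K=m+6$. There is a $K\times K$ routing matrix $P$ with the following property. For every continuous $\gamma:[0,1]\to\{0\}^6\times\R_+^m$ with $\gamma(0)=0$ and every $\epsilon>0$, there exist a subcritical hyperexponential network with routing matrix $P$ and a nonempty open set $\mathcal O\subset\R_+^K$ such that every optimal trajectory $q$ to a point of $\mathcal O$ satisfies $\dist(q,\gamma)<\epsilon$.
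\end{theorem}

The queue length process $Q$ itself follows the curve when it is conditioned only on its terminal value.

\begin{corollary}\label{cor:prob}
In the setting of Theorem \ref{the:curve}, let $Q(0)=0$ and $x\in\mathcal O$. There exist $T\ge1$ and $\kappa>0$ such that
\[
\lim_{n\to\infty}\mathbf P\Bigl(\sup_{0\le t\le T}\Bigl|\frac{Q(nt)}n-\gamma(t-T+1)\Bigr|<\epsilon\ \Bigm|\ \Bigl|\frac{Q(nT)}n-x\Bigr|<\kappa\Bigr)=1.
\]
\end{corollary}

The next theorem concerns the clock on its own. It also covers trajectories that are far from optimal.

\begin{theorem}\label{the:five}
There is a $5\times5$ routing matrix $P$ with the following property. For every integer $M\ge1$, there exist a subcritical network with routing matrix $P$ and a nonempty open set $\mathcal O\subset\R_+^5$ such that, if $q$ is a trajectory to $x\in\mathcal O$ with $I(q)\le MV(x)$, then $q_1$ crosses the interval $[1/2,3/2]$ at least $M$ times. All arrivals are Poisson. The service times are exponential at stations $3$, $4$ and $5$, and are mixtures of two exponentials at stations $1$ and $2$.
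\end{theorem}

\section{A limit problem}
\label{sec:limit}

Our interarrival and service times are exponential except for rare long delays. Deviations that are caused by such delays are much cheaper than all others. This leads to a limit problem in which the routing and the purely exponential streams cannot deviate at all.

A \emph{profile} is given by a number $c>0$ and finitely many pairs $(c_l,b_l)$ with $c_l\ge0$ and $b_l>0$. We identify it with the increasing concave function
\begin{equation}\label{eq:profile}
v(z)=cz+\sum_lc_l\,\frac{b_lz}{b_l+z},\qquad z>-\min_lb_l.
\end{equation}
A pair with $c_l=0$ affects only the domain. If there are no pairs, then the domain is $\R$ and the profile is called \emph{rigid}. The \emph{mean rate} of a profile is $1/v'(0)$. For $\rho\ge0$, let
\[
\phi(\rho)=\sup_z\bigl(\rho v(z)-z\bigr),\qquad \phi^+(\rho)=\sup_{z\ge0}\bigl(\rho v(z)-z\bigr).
\]
Then $\phi\ge\phi^+\ge0$. Both functions vanish at the mean rate and are infinite for $\rho>1/c$. For a rigid profile, $\phi^+=0$ on $[0,1/c]$ and $\phi(\rho)=\infty$ unless $\rho=1/c$.

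A \emph{limit network} consists of a routing matrix $P$, and of an arrival profile and a service profile for each station. The associated functions are denoted by $\phi_k^A$, $\phi_k^S$ and $\phi_k^{S+}$. The limit network is subcritical if the mean rates satisfy \eqref{eq:sub}. A \emph{flow to $x$} is a trajectory $q$ to $x$, together with measurable rates $a(t),d(t)\in\R_+^K$, such that
\[
\dot q=a+(P^T-I)d\quad\text{a.e.}
\]
and the cost
\[
C=\int_0^T\sum_{k=1}^K\Bigl(\phi_k^A(a_k)+\phi_k^S(d_k)1_{\{q_k>0\}}+\phi_k^{S+}(d_k)1_{\{q_k=0\}}\Bigr)dt
\]
is finite. Thus, in a flow, a rigid arrival profile forces $a_k=\lambda_k$. A rigid service profile forces $d_k\le\mu_k$, with equality when $q_k>0$. Neither contributes to the cost. Relations that involve rates are understood to hold a.e.

For small $\delta>0$, associate with the profile \eqref{eq:profile} the following distribution. With probability $\pi_l=\delta c_lb_l+\delta^2$ it is exponential with mean $1/(\delta b_l)$, and with probability $1-\sum_l\pi_l$ it is exponential with mean $c$. On doing so for every profile of a limit network and keeping $P$, we obtain a hyperexponential network $\mathcal N^\delta$. Its cost functional and quasipotential are denoted by $I^\delta$ and $V^\delta$.

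\begin{lemma}\label{le:limit}
Consider a subcritical limit network and a flow to $\bar x$ of cost $\bar C$ in which each rate with a nonrigid profile takes finitely many values. Let $M\ge1$ and $\epsilon>0$. Then the following holds for all $\delta$ small enough.
\begin{enumerate}
\item The network $\mathcal N^\delta$ is subcritical, and $V^\delta(x)>0$ for $x\ne0$.
\item There is a neighbourhood $\mathcal O$ of $\bar x$ in $\R_+^K$ with the following property. Let $q$ be a trajectory to $x\in\mathcal O$ that does not return to the origin after leaving it and satisfies $I^\delta(q)\le MV^\delta(x)$. Then there is a flow $\hat q$ to $\bar x$ of cost at most $M\bar C$ such that $\dist(q,\hat q)<\epsilon$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{sec:app}. By part 1, an optimal trajectory does not return to the origin, so part 2 applies to all optimal trajectories to points of $\mathcal O$.

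\section{Five stations}
\label{sec:five}

Let $N\ge8$ be an integer and let $\beta=2^{2-N}$, so that $\beta\le1/64$. The clock is the following limit network. The nonzero routing probabilities are
\[
p_{13}=p_{14}=p_{23}=p_{25}=p_{45}=p_{54}=\tfrac12.
\]
All five arrival profiles are rigid with rate $1$. Stations $3$, $4$ and $5$ have rigid service profiles with
\[
\mu_3=2+\beta,\qquad \mu_4=\mu_5=\tfrac{25}8.
\]
Stations $1$ and $2$ have the service profile $v(z)=z/2$, $z>-\beta$, which is given by $c=1/2$ and the single pair $(0,\beta)$. For this profile, $\phi(\rho)=\beta(1-\rho/2)$ and $\phi^+(\rho)=0$ on $[0,2]$.

With a view to Section \ref{sec:curve}, we allow each of stations $4$ and $5$ to receive input at a rate $u(t)/4$ from further stations, where
\begin{equation}\label{eq:u}
0\le u(t)\le\tfrac18.
\end{equation}
For Theorem \ref{the:five}, $u=0$. If $u$ is constant, then the traffic equations give the throughputs $1$, $1$, $2$, $3+u/2$ and $3+u/2$, so the five stations are subcritical. A flow satisfies
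\begin{equation}\label{eq:clock}
\begin{aligned}
\dot q_1&=1-d_1, &\qquad \dot q_4&=1+\tfrac12d_1+\tfrac12d_5+\tfrac14u-d_4,\\
\dot q_2&=1-d_2, & \dot q_5&=1+\tfrac12d_2+\tfrac12d_4+\tfrac14u-d_5,\\
\dot q_3&=1+\tfrac12(d_1+d_2)-d_3.
\end{aligned}
\end{equation}
For $i\in\{1,2\}$, we have that $\abs{\dot q_i}\le1$ and that $\dot q_i=0$ a.e.\ on $\{q_i=0\}$. Hence station $i$ incurs cost at the rate
\begin{equation}\label{eq:source}
\frac\beta2(1+\dot q_i)1_{\{q_i>0\}}\ge\beta\max(\dot q_i,0).
\end{equation}

Introduce the linear forms
\begin{gather*}
W_0=q_1+q_2+2q_3,\qquad W_1=q_1+2q_4,\qquad W_2=q_2+2q_5,\\
Z_1=\tfrac13(4W_1+2W_2),\qquad Z_2=\tfrac13(2W_1+4W_2).
\end{gather*}
They are related by
\begin{equation}\label{eq:switch}
Z_1=W_1+\tfrac12Z_2,\qquad Z_2=W_2+\tfrac12Z_1.
\end{equation}
By \eqref{eq:clock},
\[
\dot W_0=4-2d_3,\qquad \dot W_1=3+\tfrac12u+d_5-2d_4,\qquad \dot W_2=3+\tfrac12u+d_4-2d_5.
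\]
Consequently, for $i\in\{1,2\}$,
\begin{equation}\label{eq:Z}
\dot Z_i=6+u-2d_{i+3}\ge u-\tfrac14,\quad\text{with equality when }q_{i+3}>0.
\end{equation}
Moreover, $W_0$ decreases when $q_3>0$ and, by \eqref{eq:u}, $W_i$ decreases when $q_{i+3}>0$. Let $q^*(t)=\max_{s\le t}\max(q_1(s),q_2(s))$. On going back from $t$ to the last zero of $q_3$, respectively of $q_{i+3}$, we obtain that $W_0(t)\le2q^*(t)$ and $W_i(t)\le q^*(t)$. Therefore,
\begin{equation}\label{eq:star}
\max_{k\le5}q_k(t)\le q^*(t),\qquad Z_i(t)\le2q^*(t).
\end{equation}

We now define a \emph{reference flow} $\bar q$. Let $i(n)=1$ for even $n$ and $i(n)=2$ for odd $n$. Given $h\ge2$, let $\bar T=h+2N$ and $\bar t_n=\bar T-2n$, $0\le n\le N$. Note that $n$ counts backward from the terminal time. On $[0,h]$, stations $1$ and $2$ are empty and serve at rate $1$, except that station $i(N-1)$ is stopped during $[h-2,h]$. On $[\bar t_{n+1},\bar t_n]$, where $0\le n<N$, station $i(n)$ serves at rate $2$ and station $i(n+1)$ is stopped. Thus the queue at station $i(n)$ falls from $2$ to $0$, while the other queue rises from $0$ to $2$. Station $3$ stays empty. Given a piecewise constant input $\bar u$, the equations for stations $4$ and $5$ are those of an open fluid network with piecewise constant inflow. They have a solution with $0\le d_k\le\mu_k$, and with $d_k=\mu_k$ when $q_k>0$, see Harrison and Reiman \cite{HR} and Chen and Mandelbaum \cite{CM}.

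Let $\bar x=\bar q(\bar T)$. Then $(\bar x_1,\bar x_2,\bar x_3)=(0,2,0)$, and the five stations incur the cost $2\beta(N+1)$. By \eqref{eq:switch} and \eqref{eq:Z}, along the reference flow,
\[
Z_{i(n)}(\bar t_n)\ge\int_{\bar t_{n+1}}^{\bar t_n}\bar u\,dt-\frac12+2+\frac12Z_{i(n+1)}(\bar t_{n+1}).
\]
So the value $\bar Z$ of the form $Z_1$ at $\bar x$ satisfies
\begin{equation}\label{eq:Zbar}
\bar Z\ge\sum_{n=0}^{N-1}2^{-n}\Bigl(\int_{\bar t_{n+1}}^{\bar t_n}\bar u\,dt+\frac32\Bigr).
\end{equation}

Next, let $q$ be an arbitrary flow to $\bar x$, defined on $[0,T]$, with input $u$ subject to \eqref{eq:u}. Put
\[
t_0=T,\qquad t_{n+1}=\max\{t\in[0,t_n]:\ q_{i(n)+3}(t)=0\},\qquad \tau_n=t_n-t_{n+1}.
\]
Some of the $\tau_n$ may be zero. Let $C_0$ be the cost that the flow incurs on $[0,t_N]$. By \eqref{eq:source},
\begin{equation}\label{eq:C0}
q^*(t_N)\le C_0/\beta.
\end{equation}
Since $\dot W_0\ge-2\beta$ and $W_0(T)=2$,
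\begin{equation}\label{eq:sum}
q_1(t)+q_2(t)\le2+2\beta(T-t).
\end{equation}
Define the deficits
\[
e_n=2+2\beta(T-t_n)-q_{i(n+1)}(t_n).
\]
Then $e_0=0$ and, by \eqref{eq:sum},
\begin{equation}\label{eq:e}
0\le q_{i(n)}(t_n)\le e_n,\qquad q_{i(n+1)}(t_n)\ge2-e_n.
\end{equation}
In particular,
\begin{equation}\label{eq:rise}
\tau_n\ge q_{i(n+1)}(t_n)-q_{i(n+1)}(t_{n+1})\ge2-e_n-e_{n+1}.
\end{equation}

The next lemma says that a flow which departs from the rhythm of the reference flow has to make up for it, either with extra input or with cost incurred before $t_N$.

\begin{lemma}\label{le:clock}
Let
\[
D=\sum_{n=0}^{N-1}2^{-n}\Bigl(\int_{t_{n+1}}^{t_n}u\,dt-\int_{\bar t_{n+1}}^{\bar t_n}\bar u\,dt\Bigr).
\]
Then
\[
\sum_{n=0}^{N-1}2^{-n}\Bigl(\frac3{16}\abs{\tau_n-2}+\frac14e_{n+1}\Bigr)\le D+16\beta+\frac{C_0}2.
\]
\end{lemma}

\begin{proof}
All sums are over $0\le n<N$. Station $i(n)+3$ is empty at $t_{n+1}$ and nonempty on $(t_{n+1},t_n]$. By \eqref{eq:switch} and \eqref{eq:Z},
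\[
Z_{i(n)}(t_n)=\int_{t_{n+1}}^{t_n}u\,dt-\frac{\tau_n}4+q_{i(n)}(t_{n+1})+\frac12Z_{i(n+1)}(t_{n+1}).
\]
We iterate this identity, which amounts to unrolling the fixed point equation of Harrison and Reiman \cite{HR} for the loop. As $Z_1(T)=\bar Z$,
\[
\bar Z=\sum_n2^{-n}\Bigl(\int_{t_{n+1}}^{t_n}u\,dt-\frac{\tau_n}4+2+2\beta(T-t_{n+1})-e_{n+1}\Bigr)+2^{-N}Z_{i(N)}(t_N).
\]
By \eqref{eq:star} and \eqref{eq:C0}, the last term is at most $2^{1-N}C_0/\beta=C_0/2$. Since $T-t_{n+1}=\tau_0+\ldots+\tau_n$ and $\beta\le1/64$,
\[
2\beta\sum_n2^{-n}(T-t_{n+1})\le4\beta\sum_n2^{-n}\tau_n\le16\beta+\frac1{16}\sum_n2^{-n}\abs{\tau_n-2}.
\]
A comparison with \eqref{eq:Zbar} yields
\begin{equation}\label{eq:almost}
\sum_n2^{-n}\Bigl(\frac{\tau_n-2}4-\frac{\abs{\tau_n-2}}{16}+e_{n+1}\Bigr)\le D+16\beta+\frac{C_0}2.
\end{equation}
By \eqref{eq:rise}, $\tau_n-2\ge\abs{\tau_n-2}-2(e_n+e_{n+1})$. Hence the lefthand side of \eqref{eq:almost} is at least
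\[
\sum_n2^{-n}\Bigl(\frac3{16}\abs{\tau_n-2}+\frac{e_{n+1}}2-\frac{e_n}2\Bigr).
\]
Finally, $\sum_n2^{-n}e_n\le\frac12\sum_n2^{-n}e_{n+1}$ because $e_0=0$ and $e_N\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:five}]
Take the five stations alone, so that $u=\bar u=0$, and let $h=2$. The reference flow costs $\bar C=2\beta(N+1)$. By Lemma \ref{le:clock}, every flow to $\bar x$ of cost at most $M\bar C$ satisfies
\[
e_n\le2^{n+1}\beta\bigl(16+M(N+1)\bigr),\qquad 0\le n\le N.
\]
Choose $N\ge\max(M,8)$ so large that the righthand side is at most $1/4$ for $n\le M$. By \eqref{eq:e}, every such flow has $q_1(t_n)\le1/4$ for even $n\le M$ and $q_1(t_n)\ge7/4$ for odd $n\le M$.

Apply Lemma \ref{le:limit} with $\epsilon=1/4$ to obtain $\mathcal N^\delta$ and $\mathcal O$. Given a trajectory to $x\in\mathcal O$ of cost at most $MV^\delta(x)$, consider its part after the last visit to the origin. That part is within $1/4$ of one of the flows above, so its first coordinate crosses $[1/2,3/2]$ at least $M$ times. The distributions in $\mathcal N^\delta$ are of the stated form.
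\end{proof}

\begin{remark}
Suppose that the time interval of a trajectory to $x\in\mathcal O$ splits into fewer than $M$ intervals, inside each of which the trajectory stays in one facet. By Jensen's inequality and the monotonicity of $L_J$ in $J$, replacing each piece with a straight line segment does not increase the cost. The resulting trajectory has fewer than $M$ crossings. Hence the original trajectory costs more than $MV(x)$. For $M\ge7$, this applies to all trajectories through nested facets, which are the ones considered in \cite[Section 5]{Puh26}. Minimising over them can therefore overestimate the quasipotential by an arbitrarily large factor.
\end{remark}

\begin{remark}
The two nonexponential distributions in Theorem \ref{the:five} are within $\delta^2$, in total variation, of the exponential distribution with mean $1/2$. Their means tend to $1/2$ as $\delta\to0$. In this sense the examples are arbitrarily close to Jackson networks.
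\end{remark}

\section{Six stations and a curve}
\label{sec:curve}

We begin with two reductions. If $q$ is an optimal trajectory and $c>0$, then $cq(\cdot/c)$ is an optimal trajectory of the same network. If all interarrival and service times are divided by $c$, then $L(x,y)$ turns into $cL(x,y/c)$, and the optimal trajectories turn into $q(c\,\cdot)$. Consequently, it suffices to prove Theorem \ref{the:curve} for a positive multiple of $\gamma$. By uniform continuity, we may also assume that $\gamma$ is linear on each of the intervals $[(l-1)/\nu,l/\nu]$, $1\le l\le\nu$, for some integer $\nu$.

For $k\ge7$, let $y_{k,l}$ denote the slope of $\gamma_k$ on the $l$th interval. Put
\[
\alpha=\frac1{8m(3\nu+5)}.
\]
On multiplying $\gamma$ by a small constant, we assume that $\abs{y_{k,l}}\le\alpha/2$. We also let $y_{k,0}=-\alpha/2$. For $0\le l\le\nu$, define
\[
\rho_{6,l}=2m(l+1)\alpha,\qquad \rho_{k,l}=(l+2)\alpha-y_{k,l},\quad 7\le k\le K.
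\]
These numbers are positive and nondecreasing in $l$, and
\begin{equation}\label{eq:levels}
\sum_{k=6}^K\rho_{k,\nu}\le\frac18,\qquad \alpha+\frac{\rho_{6,l}}{2m}-\rho_{k,l}=y_{k,l}\quad(k\ge7).
\end{equation}
With $N$ and $\beta$ as in Section \ref{sec:five}, let $b_l=\beta^{1-l/\nu}$. For $6\le k\le K$, consider the profiles
\[
v_k(z)=\frac z{\rho_{k,\nu}}+\sum_{l=0}^{\nu-1}\Bigl(\frac1{\rho_{k,l}}-\frac1{\rho_{k,l+1}}\Bigr)\frac{b_lz}{b_l+z},\qquad z>-\beta.
\]
The mean rate of $v_k$ is $\rho_{k,0}$. We write $\phi_k$ and $\phi_k^+$ for the associated cost functions.

Add the following stations to the clock.
\begin{itemize}
\item Station $6$ has arrival profile $v_6$ and a rigid service profile with rate $1$. It routes to each of stations $4$ and $5$ with probability $1/4$, and to each of stations $7,\ldots,K$ with probability $1/(2m)$.
\item Station $k\ge7$ has a rigid arrival profile with rate $\alpha$ and service profile $v_k$. It routes to each of stations $4$ and $5$ with probability $1/4$. Its other customers exit.
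\end{itemize}
The routing matrix depends only on $m$. In any flow, $a_6\le\rho_{6,\nu}<1$, so $q_6=0$ and $d_6=a_6$. Besides,
\begin{equation}\label{eq:pen}
\dot q_k=\alpha+\frac{d_6}{2m}-d_k,\qquad d_k\le\rho_{k,\nu},\qquad k\ge7.
\end{equation}
The input to the clock is $u=\sum_{k=6}^Kd_k$, which satisfies \eqref{eq:u} by \eqref{eq:levels}. The limit network is subcritical, since a station $k\ge7$ has throughput $2\alpha$ and mean service rate $5\alpha/2$.

Let $\Gamma_k$ be the inverse of $v_k$ on $\R_+$ and let $\Gamma=\sum_{k=6}^K\Gamma_k$. The function $\Gamma_k$ is convex, $\Gamma_k(0)=0$ and $\rho_{k,0}\le\Gamma_k'\le\rho_{k,\nu}$. Hence $0\le\Gamma(w)\le w/8$. By the definitions of $\phi_k$ and $\phi_k^+$, for $w>0$,
\begin{equation}\label{eq:fenchel}
\phi_k(\rho)\ge\phi_k^+(\rho)\ge w\rho-\Gamma_k(w),\quad\text{with equalities when }\rho=\Gamma_k'(w).
\end{equation}
Thus $\Gamma_k'(w)$ is the best response to the price $w$. For integer $n$, put
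\[
\rho_k(n)=\Gamma_k'(2^{-n})\quad(k\ge6),\qquad y_k(n)=\alpha+\frac{\rho_6(n)}{2m}-\rho_k(n)\quad(k\ge7).
\]

In the rest of this section, $N\to\infty$ while $m$, $\nu$ and $\gamma$ are fixed. Suppose that $n/N\to1-t$, where $(l-1)/\nu<t<l/\nu$. As $z=\Gamma_k(2^{-n})$ is within constant factors of $2^{-n}$, the ratio $b_j/(b_j+z)$ tends to $0$ for $j<l$ and to $1$ for $l\le j<\nu$. It follows that
\[
\frac1{\rho_k(n)}=v_k'(z)=\frac1{\rho_{k,\nu}}+\sum_{j=0}^{\nu-1}\Bigl(\frac1{\rho_{k,j}}-\frac1{\rho_{k,j+1}}\Bigr)\Bigl(\frac{b_j}{b_j+z}\Bigr)^2\to\frac1{\rho_{k,l}}.
\]
By \eqref{eq:levels}, $y_k(n)\to y_{k,l}$. By bounded convergence,
\begin{equation}\label{eq:chi}
\chi_N=\max_{k\ge7}\int_0^{2N}\Bigl|y_k(\lfloor s/2\rfloor)-\dot\gamma_k\Bigl(1-\frac s{2N}\Bigr)\Bigr|\,ds=o(N).
\end{equation}

We now complete the definition of the reference flow. Let $h=2+\chi_N/(2\alpha)$, so that $h=o(N)$. On $[0,h]$, let $a_6=d_6=\rho_{6,0}$ and $d_k=0$ for $k\ge7$. On $[\bar t_{n+1},\bar t_n]$, let $a_6=d_6=\rho_6(n)$ and $d_k=\rho_k(n)$ for $k\ge7$. For $k\ge7$ and $0\le t\le2N$, \eqref{eq:pen} and \eqref{eq:chi} give
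\[
\bar q_k(h+t)\ge2\alpha h+2N\gamma_k\Bigl(\frac t{2N}\Bigr)-\chi_N>0.
\]
So this is indeed a flow. Its endpoint is again denoted by $\bar x$. Since $\phi_k(0)=\beta$, \eqref{eq:fenchel} shows that its cost is
\begin{equation}\label{eq:Cbar}
\bar C=2\beta(N+1)+m\beta h+\sum_{n=0}^{N-1}\Bigl(2^{-n}\int_{\bar t_{n+1}}^{\bar t_n}\bar u\,dt-2\Gamma(2^{-n})\Bigr).
\end{equation}

\begin{lemma}\label{le:curve}
Let $\gamma^N(t)=2N\gamma(t/(2N))$, $0\le t\le2N$. Then $\dist(q,\gamma^N)=o(N)$, uniformly over the flows $q$ to $\bar x$ of cost at most $\bar C$.
\end{lemma}

\begin{proof}
Let $q$ be such a flow, and define $t_n$, $\tau_n$, $e_n$, $C_0$ and $D$ as in Section \ref{sec:five}. Here $C_0$ includes the costs of all $K$ stations. On $(t_{n+1},t_n)$, where $0\le n<N$, let
\[
g_k=\phi_k^+(d_k)-2^{-n}d_k+\Gamma_k(2^{-n}),\qquad k\ge6,
\]
and let $E_n=\sum_{k=6}^K\int_{t_{n+1}}^{t_n}g_k\,dt$. By \eqref{eq:fenchel}, $g_k\ge0$.

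On $[t_{n+1},t_n]$, stations $6,\ldots,K$ incur a cost of at least
\[
E_n+2^{-n}\int_{t_{n+1}}^{t_n}u\,dt-\tau_n\Gamma(2^{-n}).
\]
By \eqref{eq:source} and \eqref{eq:rise}, stations $1$ and $2$ incur at least $\beta(2-e_n-e_{n+1})$ there. We use the latter bound for $n\le N-6$ and the bound $0$ for the other $n$. Adding up and comparing with \eqref{eq:Cbar}, we obtain that
\[
C_0+\sum_{n=0}^{N-1}E_n+D\le(12+mh)\beta+2\beta\sum_{n=0}^{N-6}e_{n+1}+\sum_{n=0}^{N-1}(\tau_n-2)\Gamma(2^{-n}).
\]
Now $\Gamma(2^{-n})\le2^{-n}/8$, and $2\beta\le2^{-n}/8$ for $n\le N-6$. Hence the last two sums, with their coefficients, add up to at most $\frac18\sum_{n<N}2^{-n}(\abs{\tau_n-2}+e_{n+1})$. On bounding $D$ from below by Lemma \ref{le:clock}, we arrive at
\[
\frac{C_0}2+\sum_{n=0}^{N-1}E_n+\frac1{16}\sum_{n=0}^{N-1}2^{-n}\abs{\tau_n-2}\le(28+mh)\beta.
\]
Multiplication by $2^N=4/\beta$ gives
\begin{equation}\label{eq:small}
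\frac{C_0}\beta=o(N),\qquad \sum_{n=0}^{N-1}2^nE_n=o(N),\qquad \sum_{n=0}^{N-1}\abs{\tau_n-2}=o(N).
\end{equation}
In particular, $T-t_n=2n+o(N)$ uniformly in $n\le N$.

Consider the first six coordinates. By \eqref{eq:C0} and \eqref{eq:small}, $q^*(t_N)=o(N)$. By \eqref{eq:sum}, $q_1+q_2=O(1)$ on $[t_N,T]$. In view of \eqref{eq:star} and the fact that $q_6=0$, these six coordinates are $o(N)$ on the whole of $[0,T]$.

Next, consider $q_k$ with $k\ge7$ on $[0,t_N]$. Since $b_l\ge\beta$,
\[
v_6\Bigl(\frac\beta7\Bigr)\ge\frac\beta{8\rho_{6,0}}=\frac\beta{16m\alpha},\qquad
v_k\Bigl(-\frac\beta7\Bigr)\ge-\frac\beta{6\rho_{k,0}}=-\frac\beta{15\alpha}.
\]
On using these values of $z$ in the definitions of $\phi_6$ and $\phi_k$, we get
\[
\frac{d_6}{2m}\le\frac{8\alpha}7+\frac{8\alpha}\beta\phi_6(d_6),\qquad
d_k\ge\frac{15\alpha}7-\frac{15\alpha}\beta\phi_k(d_k).
\]
By \eqref{eq:pen} and the inequality $15\alpha\le1$, it follows that $\dot q_k\le(\phi_6(d_6)+\phi_k(d_k))/\beta$. When $q_k>0$, both $\phi_6(d_6)$ and $\phi_k(d_k)$ are part of the cost rate. Hence $q_k\le C_0/\beta=o(N)$ on $[0,t_N]$.

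It remains to consider $q_k$ with $k\ge7$ on $[t_N,T]$. By \eqref{eq:fenchel} and convexity, for all $j\ge6$ and $w>0$, we have on $(t_{n+1},t_n)$ that
\[
g_j\ge(w-2^{-n})\bigl(d_j-\Gamma_j'(w)\bigr).
\]
Take $w=2^{-n+1}$ and $w=2^{-n-1}$. As $\rho_j(n)$ is nonincreasing in $n$, this yields
\[
\abs{d_j-\rho_j(n)}\le2^{n+1}g_j+\rho_j(n-1)-\rho_j(n+1).
\]
The differences $\rho_j(n-1)-\rho_j(n+1)$ are nonnegative and their sum over $n$ is at most $1/4$. Therefore, by \eqref{eq:pen} and \eqref{eq:small},
\[
\sum_{n=0}^{N-1}\int_{t_{n+1}}^{t_n}\abs{\dot q_k-y_k(n)}\,dt=o(N).
\]
Recall that $q_k(t_N)=o(N)$. By \eqref{eq:small} and \eqref{eq:chi}, uniformly in $n\le N$,
\[
q_k(t_n)=\sum_{j=n}^{N-1}\tau_jy_k(j)+o(N)=2\sum_{j=n}^{N-1}y_k(j)+o(N)=\gamma_k^N(2N-2n)+o(N).
\]
Both $q_k$ and $\gamma_k^N$ are Lipschitz continuous with constant $1$, and $T-t_n=2n+o(N)$. Hence $q_k(T-s)-\gamma_k^N(2N-s)=o(N)$ uniformly in $s\le T-t_N$. For greater $s$, both terms are $o(N)$.
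\end{proof}

\begin{proof}[Proof of Theorem \ref{the:curve}]
By Lemma \ref{le:curve}, we can fix $N$ such that every flow to $\bar x$ of cost at most $\bar C$ is within $N\epsilon$ of $\gamma^N$. Apply Lemma \ref{le:limit} to the reference flow, with $M=1$ and with $N\epsilon$ in place of $\epsilon$. We obtain a network $\mathcal N^\delta$ and a neighbourhood $\mathcal O'$ of $\bar x$ such that every optimal trajectory $q$ to a point of $\mathcal O'$ satisfies $\dist(q,\gamma^N)<2N\epsilon$. The optimal trajectories to the points of $\mathcal O'/(2N)$ are precisely the functions $q(2N\,\cdot)/(2N)$, and they are within $\epsilon$ of $\gamma$. Let $\mathcal O$ be the interior of $\mathcal O'/(2N)$.
\end{proof}

\begin{remark}
Some extra stations are needed, because optimal trajectories are straight in the interior of the orthant. We do not know whether the numbers six in Theorem \ref{the:curve} and five in Theorem \ref{the:five} are the least possible.
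\end{remark}

\section{Conservation of momenta}
\label{sec:momenta}

One might suspect that the examples come from a failure of the conservation law conjectured in \cite[Section 5]{Puh26}. They do not. The law follows from the classical argument for a cyclic coordinate, which we include for completeness. Let $H_J(\theta)=\sup_y(\theta y-L_J(y))$.

\begin{lemma}\label{le:momenta}
Consider a GJN, not necessarily hyperexponential, that meets the hypotheses of \cite{Puh26}. Suppose that $\E e^{\vartheta\xi_k}\to\infty$ as $\vartheta$ increases to the upper end of the interval on which this expectation is finite. Let $q$ be an optimal trajectory and let $J(t)$ be the set of zero coordinates of $q(t)$. If $\dot q(t)\in\partial H_{J(t)}(\theta(t))$ a.e., then $\theta_k(t)$ is a.e.\ constant on every interval on which $q_k>0$.
\end{lemma}

\begin{proof}
The equation $\E e^{-\Lambda(\sigma)\xi_k}=e^{-\sigma}$ defines a smooth, increasing and strictly convex function $\Lambda$ on $\R$, whose convex conjugate is $\psi_k^A$, cf.\ \cite[Appendix A]{Puh26}. Choose measurable $(a,d,r)(t)$ that attain the infimum in \eqref{eq:L} for $J=J(t)$ and $y=\dot q(t)$. As $L_J$ is finite and convex, the hypothesis on $\theta$ implies that this triple maximises $\theta(t)(a+(r^T-I)d)-\psi_{J(t)}(a,d,r)$ over all triples. Hence $a_k(t)=\Lambda'(\theta_k(t))$.

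Take a compact interval on which $q_k>0$, and let $\bar a$ be the average of $a_k$ over it. Replace $a_k$ there with $(1-\kappa)a_k+\kappa\bar a$. This changes only $q_k$, and only inside the interval. For small $\kappa>0$, the sets $J(t)$ are not affected. Since $\psi_k^A$ is strictly convex on the range of $\Lambda'$, the cost decreases unless $a_k$ is a.e.\ constant. So $a_k$ is a.e.\ constant, and so is $\theta_k$.
\end{proof}

\begin{remark}
Lemma \ref{le:momenta} applies to all the networks constructed above. It does not restrict the curve, because the velocity of a nonempty queue depends also on the momenta of the stations that it feeds. Stations $4$ and $5$ keep emptying, so their momenta are free to change. The weights $2^{-n}$ in Sections \ref{sec:five} and \ref{sec:curve} play the part of those momenta.
\end{remark}

\appendix

\section{Proof of Lemma \ref{le:limit}}
\label{sec:app}

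Let $\zeta^\delta$ have the distribution associated with the profile \eqref{eq:profile}, and let $\pi=\sum_l\pi_l$. Define
\[
v^\delta(z)=-\frac1\delta\ln\E e^{-\delta z\zeta^\delta}
=-\frac1\delta\ln\Bigl(\frac{1-\pi}{1+\delta cz}+\sum_l\frac{\pi_lb_l}{b_l+z}\Bigr).
\]
The expression in parentheses equals $1-\delta v(z)+O(\delta^2)$ locally uniformly on the domain of $v$. So $v^\delta\to v$ locally uniformly as $\delta\to0$. Also,
\[
\E\zeta^\delta=(1-\pi)c+\sum_l\Bigl(c_l+\frac\delta{b_l}\Bigr)\to v'(0).
\]
Hence $\mathcal N^\delta$ is subcritical for small $\delta$.

Let $\psi^\delta(\rho)=\sup_\vartheta(\vartheta-\rho\ln\E e^{\vartheta\zeta^\delta})$. The expression under the supremum is concave in $\vartheta$, and its derivative at $0$ is $1-\rho\E\zeta^\delta$. The substitution $\vartheta=-\delta z$ therefore gives
\begin{equation}\label{eq:dual}
\frac{\psi^\delta(\rho)}\delta=\sup_z\bigl(\rho v^\delta(z)-z\bigr),\qquad
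\frac{\psi^\delta(\rho)}\delta1_{\{\rho\E\zeta^\delta>1\}}=\sup_{z\ge0}\bigl(\rho v^\delta(z)-z\bigr).
\end{equation}

\medskip\noindent\emph{An upper bound on the quasipotential.}
We claim that, for a nonrigid profile and fixed $\rho$, the upper limits of the two expressions in \eqref{eq:dual} do not exceed $\phi(\rho)$ and $\phi^+(\rho)$, respectively. Let $b=\min_lb_l$ and $0<\kappa<b$. For small $\delta$, the domain of $v^\delta$ is $(-b,\infty)$. For $z\ge0$,
\[
v^\delta(z)\le cz-\frac{\ln(1-\pi)}\delta,\quad\text{where}\quad
-\frac{\ln(1-\pi)}\delta\to\sum_lc_lb_l=\lim_{z\to\infty}(v(z)-cz).
\]
Together with locally uniform convergence, this shows that $v^\delta\le v+\kappa$ on $[-b+\kappa,\infty)$ for small $\delta$. As $v^\delta$ is increasing, the points of $(-b,-b+\kappa)$ raise the first supremum by at most $\kappa$. The claim follows.

For a rigid profile, $\zeta^\delta$ is exponential with mean $c$ for all $\delta$. So the expressions in \eqref{eq:dual} vanish whenever $\phi(\rho)$, respectively $\phi^+(\rho)$, is finite. On using in \eqref{eq:L} the rates of the given flow and $r=P$, we conclude that
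\[
\limsup_{\delta\to0}\frac{V^\delta(\bar x)}\delta\le\bar C.
\]
For fixed $\delta$, the Lagrangian is bounded on bounded sets of velocities. Appending a straight line segment to a trajectory thus shows that $V^\delta$ is upper semicontinuous. Choose a neighbourhood $\mathcal O_\delta$ of $\bar x$, contained in the ball of radius $\delta$ about $\bar x$, on which $V^\delta\le V^\delta(\bar x)+\delta^2$. Then
\begin{equation}\label{eq:upper}
\limsup_{\delta\to0}\sup_{x\in\mathcal O_\delta}\frac{V^\delta(x)}\delta\le\bar C.
\end{equation}

\medskip\noindent\emph{A bound on the duration.}
Below, $\delta$ is small, $\lambda$ and $\mu$ are the mean rates of the limit network, and $B_1,B_2,\ldots$ are positive constants that depend neither on $\delta$ nor on the trajectory. Let $q$ be a trajectory of finite cost in $\mathcal N^\delta$, and let $\ell(t)=L(q(t),\dot q(t))/\delta$. Choose measurable $(a,d,r)(t)$ that attain the infimum in \eqref{eq:L}. Then
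\begin{equation}\label{eq:dyn}
\dot q=a+(P^T-I)d+\Delta,\qquad \Delta=(r-P)^Td.
\end{equation}
Take $z=1/\delta$ in \eqref{eq:dual} and note that $\E e^{-\zeta^\delta}\to1/(1+c)<1$. This gives
\begin{equation}\label{eq:rates}
a_k\le B_1(1+\delta\ell),\qquad d_k\le B_1(1+\delta\ell).
\end{equation}
By Pinsker's inequality,
\[
\sum_l\abs{r_{kl}-p_{kl}}\le\sqrt{2\psi_k^R(r_k)}\le\sqrt\delta+\frac{\psi_k^R(r_k)}{\sqrt\delta}.
\]
Since $\sum_kd_k\psi_k^R(r_k)\le\delta\ell$, it follows from \eqref{eq:rates} that
\begin{equation}\label{eq:Delta}
\abs\Delta\le B_2\sqrt\delta\,(1+\ell).
\end{equation}

Let $G=(I-P^T)^{-1}$, which has nonnegative entries, and let $\omega=G\mathbf 1$. By \eqref{eq:sub}, there is $\kappa>0$ with $G(\lambda+\kappa\mathbf 1)<\mu-\kappa\mathbf 1$. For every profile, $z/v(z)$ tends to the mean rate as $z\to0$. In the first formula of \eqref{eq:dual}, take a fixed small positive $z$ for the arrivals and a fixed small negative $z$ for the services. We obtain that
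\begin{equation}\label{eq:mean}
a_k\le\lambda_k+\kappa+B_3\ell,\qquad\text{and}\qquad d_k\ge\mu_k-\kappa-B_3\ell\ \text{ when }q_k>0.
\end{equation}

We use a piecewise linear Lyapunov function, as is customary for fluid networks. Let $\Phi(t)=\max_k(Gq(t))_k/\omega_k$. If $q(t)\ne0$, then $\Phi(t)>0$ and the maximum is attained only at nonempty stations. Indeed, $Gq=q+P^TGq$ and $\omega=\mathbf 1+P^T\omega$, so $q_k=0$ implies that $(Gq)_k\le(\omega_k-1)\Phi$. By \eqref{eq:dyn}, for almost every $t$ and any maximising $k$,
\[
\dot\Phi=\frac{(Ga-d+G\Delta)_k}{\omega_k}.
\]
By \eqref{eq:Delta} and \eqref{eq:mean}, $\dot\Phi\le-B_4+B_5\ell$ a.e.\ on $\{q\ne0\}$. Besides, $\dot\Phi=0$ a.e.\ on $\{q=0\}$. Hence
\begin{equation}\label{eq:time}
\Phi(T)+B_4\int_0^T1_{\{q(t)\ne0\}}\,dt\le B_5\frac{I^\delta(q)}\delta.
\end{equation}
In particular, $V^\delta(x)>0$ for $x\ne0$. Part 1 has been proved.

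\medskip\noindent\emph{Passage to the limit.}
Suppose that part 2 fails, with $\mathcal O=\mathcal O_\delta$, along a sequence $\delta\to0$. Let $q^\delta$ be trajectories for which it fails. By \eqref{eq:upper}, $\limsup I^\delta(q^\delta)/\delta\le M\bar C$. These trajectories do not return to the origin and, by \eqref{eq:time}, they spend a bounded time away from it. On changing the initial waiting times, we may assume that all are defined on the same interval $[0,T]$.

Let $a^\delta$, $d^\delta$, $\Delta^\delta$ and $\ell^\delta$ be associated with $q^\delta$ as above. The integrals of $\ell^\delta$ are bounded. By \eqref{eq:rates}, $(a^\delta,d^\delta)$ is the sum of a uniformly bounded function and a function that tends to zero in $L^1$. By \eqref{eq:Delta}, $\Delta^\delta\to0$ in $L^1$. So, along a subsequence, $(a^\delta,d^\delta)$ converges weakly in $L^1$ to some $(\hat a,\hat d)$, and $q^\delta$ converges uniformly to a trajectory $\hat q$ to $\bar x$. By \eqref{eq:dyn}, the derivative of $\hat q$ is $\hat a+(P^T-I)\hat d$.

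It remains to bound the cost of $(\hat q,\hat a,\hat d)$. Let $v_k^A$ and $v_k^S$ be the profiles of station $k$. Fix $\sigma>0$. Let $z_k^A(t)$ and $z_k^S(t)$ be measurable functions that take finitely many values in the domains of these profiles, with $z_k^S(t)\ge0$ whenever $\hat q_k(t)\le\sigma$. For small $\delta$, we have that $q_k^\delta>0$ on $\{\hat q_k>\sigma\}$. Hence, by \eqref{eq:dual},
\[
\ell^\delta\ge\sum_{k=1}^K\Bigl(a_k^\delta v_k^{A,\delta}(z_k^A)-z_k^A+d_k^\delta v_k^{S,\delta}(z_k^S)-z_k^S\Bigr).
\]
On integrating and letting $\delta\to0$, we get
\[
M\bar C\ge\int_0^T\sum_{k=1}^K\Bigl(\hat a_kv_k^A(z_k^A)-z_k^A+\hat d_kv_k^S(z_k^S)-z_k^S\Bigr)dt.
\]
Each of the suprema that define $\phi$ and $\phi^+$ is an increasing limit of maxima over finite sets that contain $0$. We optimise over $z_k^A$ and $z_k^S$, and then let $\sigma\downarrow0$, using monotone convergence both times. It follows that $(\hat q,\hat a,\hat d)$ is a flow to $\bar x$ of cost at most $M\bar C$. As $\dist(q^\delta,\hat q)\to0$, this contradicts the choice of $q^\delta$. \qed

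\section{Proof of Corollary \ref{cor:prob}}

By \cite[Theorem 2.2]{Puh07}, the processes $Q(n\,\cdot)/n$ obey the large deviation principle for rate $n$ in the Skorohod space. The rate function equals $\int_0^\infty L(q,\dot q)\,dt$ for absolutely continuous $q$ with $q(0)=0$, is infinite otherwise, and has compact level sets. Recall that Skorohod convergence to a continuous limit is locally uniform.

Let $T\ge1$ exceed the duration of some optimal trajectory to $x$. Delay that trajectory so that it arrives at time $T$, and continue it at no cost with a fluid trajectory. The lower bound of the large deviation principle gives, for every $\kappa>0$,
\[
\liminf_{n\to\infty}\frac1n\ln\mathbf P\Bigl(\Bigl|\frac{Q(nT)}n-x\Bigr|<\kappa\Bigr)\ge-V(x).
\]
For $\kappa\ge0$, let $\mathcal A_\kappa$ be the set of paths such that $\abs{q(T)-x}\le\kappa$ and $\sup_{t\le T}\abs{q(t)-\gamma(t-T+1)}\ge\epsilon$. Every continuous path in the closure of $\mathcal A_\kappa$ belongs to $\mathcal A_\kappa$.

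Suppose that the infimum of the rate function over $\mathcal A_\kappa$ is at most $V(x)$ for all $\kappa>0$. By compactness of the level sets, $\mathcal A_0$ then contains a path whose restriction to $[0,T]$ is an optimal trajectory to $x$. This contradicts Theorem \ref{the:curve}. Hence, for some $\kappa>0$, the upper bound gives
\[
\limsup_{n\to\infty}\frac1n\ln\mathbf P\Bigl(\frac{Q(n\,\cdot)}n\in\mathcal A_\kappa\Bigr)<-V(x).
\]
The ratio of the latter probability to the former tends to zero. \qed

\begin{thebibliography}{99}

\bibitem{ADH} F. Avram, J.G. Dai and J.J. Hasenbein. Explicit solutions for variational problems in the quadrant. \emph{Queueing Systems}, 37:259--289, 2001.

\bibitem{CM} H. Chen and A. Mandelbaum. Discrete flow networks: bottleneck analysis and fluid approximations. \emph{Math. Oper. Res.}, 16:408--446, 1991.

\bibitem{DR} P. Dupuis and K. Ramanan. A time-reversed representation for the tail probabilities of stationary reflected Brownian motion. \emph{Stochastic Process. Appl.}, 98:253--287, 2002.

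\bibitem{FM} R.D. Foley and D.R. McDonald. Rare events in a polling system: rays and spirals. arXiv:2401.03576, 2024.

\bibitem{GO} A.J. Ganesh and N. O'Connell. The linear geodesic property is not generally preserved by a FIFO queue. \emph{Ann. Appl. Probab.}, 8:98--111, 1998.

\bibitem{HR} J.M. Harrison and M.I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.}, 9:302--308, 1981.

\bibitem{Kempe} A.B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. \emph{Proc. London Math. Soc.}, 7:213--216, 1876.

\bibitem{LH} Z. Liang and J.J. Hasenbein. Optimal paths in large deviations of symmetric reflected Brownian motion in the octant. \emph{Stochastic Systems}, 3:187--229, 2013.

\bibitem{Maj} K. Majewski. Large deviations of the steady-state distribution of reflected processes with applications to queueing systems. \emph{Queueing Systems}, 29:351--381, 1998.

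\bibitem{Puh07} A.A. Puhalskii. The action functional for the Jackson network. \emph{Markov Process. Related Fields}, 13:99--136, 2007.

\bibitem{Puh19} A.A. Puhalskii. The geometry of big queues. arXiv:1811.09764, 2018.

\bibitem{Puh19a} A.A. Puhalskii. Large deviations of the long term distribution of a non Markov process. \emph{Electron. Commun. Probab.}, 24, Paper No. 35, 2019.

\bibitem{Puh25} A.A. Puhalskii. On large queue lengths in generalised Jackson networks. arXiv:2512.19098, 2025.

\bibitem{Puh26} A.A. Puhalskii. Large deviations, optimal trajectories and conservation of momenta in generalised Jackson networks. arXiv:2611.12283, 2026.

\end{thebibliography}
\end{document}
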